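# A Sharp Threshold for the Comparability of Random Control Laws Under the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Troffaes ordered the control laws of a Markov decision process by means of an imprecise Dirichlet model, and suggested that learning makes incomparability less likely as the horizon $N$ grows. We test this on the proportion $c_N$ of comparable pairs of laws. Consider a system with $m\ge2$ states, $k\ge2$ controls and stationary gains, in which the gain for staying in the initial state depends on the control. Let the prior strength be $s>1/2$, let $\varepsilon$ be the prior lower probability of each transition, and put $\kappa=s\varepsilon k(m-1)$. If $\kappa>1/2$, then $c_N$ stays away from both $0$ and $1$ for large $N$. If $\kappa\le1/2$, then $c_N$ tends to zero: it is at most $(\log N)^{-3/16+o(1)}$ at the threshold and at most $(\log N)^{-3/8+o(1)}$ below it. For all $m$ and $k$, an explicit system attains these bounds when $1/4<\kappa\le1/2$.

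## 1 Introduction

Unknown transition probabilities are traditionally handled either by Bayesian learning [12] or by working with a set of transition probabilities [15, 9]. With sets, one is naturally led to a partial order on control laws [9, 6], and such an order may leave many comparisons undecided.

Troffaes [17] combined the two approaches through Walley's imprecise Dirichlet model [18]. He showed that the resulting order satisfies the principle of optimality whenever each transition has a prior lower probability $\varepsilon>0$. His paper closes with the expectation that, because learning increases precision, incomparability will become less likely over longer horizons. Later work has studied which criteria admit backward induction [10, 3], and the complexity of planning against several models [4]. As far as we know, the expectation about incomparability has not been examined.

Our goal is to determine how likely incomparability is. We draw two control laws independently, and let $c_N$ be the probability that one of them is preferred to the other at horizon $N$. For $m$ states, $k$ controls and prior strength $s$, the relevant quantity turns out to be
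$$\kappa=s\,\varepsilon\,k\,(m-1).\tag{1}$$
Suppose that gains are stationary, that the gain for staying in the initial state depends on the control, and that $s>1/2$. We prove the following.

- If $\kappa>1/2$, then $0<\liminf c_N\le\limsup c_N<1$.
- If $\kappa\le 1/2$, then $c_N\le(\log N)^{-\omega+o(1)}$, where $\omega=3/16$ for $\kappa=1/2$ and $\omega=3/8$ for $\kappa<1/2$.
- For $1/4<\kappa\le1/2$, these exponents are attained.

Thus incomparability never disappears. For small $\varepsilon$, that is, close to prior ignorance, almost all pairs of laws eventually become incomparable.

The cause is the learning rule itself. Each time the system stays in its state, the model considers it more likely to stay again. Staying for $t$ steps then has probability of order $t^{-\sigma}$, where $\sigma\ge\kappa$ depends on the prior. So the difference between two laws contains a random Dirichlet polynomial $\sum_t\zeta_tt^{-\sigma}$. Series of this kind change sign infinitely often as $\sigma\downarrow1/2$ [1, 2]. We quantify this with the method that Dembo, Poonen, Shao and Zeitouni [7] developed for random polynomials, and we take the constant $3/16$ from [13, 8]. The main new work is to control the exponentially many other histories, uniformly in the horizon and the prior.

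Section 2 describes the model. Section 3 bounds the fluctuations of a random law when the dynamics are known. Section 4 treats $\kappa>1/2$. Section 5 extracts and analyses the Dirichlet polynomial. Section 6 treats $\kappa\le1/2$, and Sect. 7 discusses the results.

## 2 The Imprecise Dirichlet Model and Random Control Laws

Let $\mathcal X$ and $\mathcal U$ be the sets of states and controls, of sizes $m,k\ge2$, and fix an initial state $o$. A transition from $x$ to $y$ under control $u$ yields the gain $g(x,u,y)$. A fixed terminal gain $g'$ can be absorbed by adding $g'(y)-g'(x)$ to $g(x,u,y)$, so we omit it.

A *history* is a state sequence $h=x_0\dots x_t$ with $x_0=o$. We write $|h|=t$ and $x_h=x_t$. A *control law* $\pi$ assigns a control to each history. At horizon $N$, only histories with $|h|<N$ matter.

Throughout, $p=(p^u_{xy})$ denotes transition probabilities with all entries positive. Under $p$ and $\pi$, let $p^\pi(h)$ be the probability of $h$, and let $v_N(\pi,p)$ be the expected gain in $N$ steps.

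Fix $s>0$ and $0<\varepsilon<1/m$, and let $T=\{\theta:\theta^u_{xy}\ge\varepsilon,\ \sum_y\theta^u_{xy}=1\}$. Let $f_\theta$ be the density under which the rows $p^u_{x\cdot}$ are independent and Dirichlet with parameters $s\theta^u_{x\cdot}$. The previsions in [17, Eq. (9)] are the predictive previsions of this prior. The expected gain given $\theta$ is therefore
$$V_N(\pi,\theta)=\int v_N(\pi,p)f_\theta(p)\,dp.\tag{2}$$
In the order of [17, Eqs. (7), (10)], $\pi$ is preferred to $\rho$ if
$$\min_{\theta\in T}\Delta_N(\theta)>0,\qquad\text{where }\Delta_N(\theta)=V_N(\pi,\theta)-V_N(\rho,\theta).\tag{3}$$
We have closed the parameter set of [17]. By continuity, this does not change the order.

**Definition 1.** Fix a strictly positive probability mass function $\nu_x$ on $\mathcal U$ for each state $x$. A *random control law* draws $\pi(h)$ from $\nu_{x_h}$, independently for all $h$. We denote by $c_N$ the probability that one of two independent random laws is preferred to the other at horizon $N$.

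For uniform $\nu_x$, this is exactly the proportion of comparable pairs among all pairs of laws. Other choices concentrate the sample near a favoured feedback.

**Definition 2.** The system is *non-degenerate* if, for some $p$, two stationary feedbacks $\mathcal X\to\mathcal U$ have different long-run average gains. It is *loop-sensitive* if $g(o,u,o)$ is not constant in $u$.

Loop-sensitivity holds for all $g$ outside a proper linear subspace, for instance for any state reward minus a non-constant control cost. It implies non-degeneracy: take all $p^u_{xo}$ close to one.

The symbols $\Pr$, $\mathrm E$ and $\|\cdot\|_r$, with $r\ge2$, refer to the random laws. Constants $C$ and $O(\cdot)$ may depend on the system, on $s,\varepsilon,\nu$, and on the auxiliary exponents $r,\delta,\tau$. They never depend on $p$, $\theta$ or a time index. Put
$$\eta=\frac1{2k(m-1)},\qquad W(p)=\prod_{x,u,y}p^u_{xy}.$$
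Then
$$s\varepsilon=2\eta\kappa,\qquad f_\theta\le CW^{s\varepsilon-1}\quad\text{for all }\theta\in T.\tag{4}$$
A product of powers of the entries of $p$ is integrable when all exponents exceed $-1$. If $f_\theta\le f$ for all $\theta\in T'$, then Minkowski's inequality gives, for any random function $R(p)$,
$$\Big\|\sup_{\theta\in T'}\int|R|f_\theta\,dp\Big\|_r\le\int\|R\|_r\,f\,dp.\tag{5}$$
We also use Burkholder's inequality [5]: martingale differences $D_i$ satisfy
$$\Big\|\sum D_i\Big\|_r^2\le C\Big\|\sum D_i^2\Big\|_{r/2}\le C\sum\|D_i\|_r^2.\tag{6}$$

## 3 Fluctuations in Case of Known Dynamics

Fix $p$. Let $P(x,y)=\sum_u\nu_x(u)p^u_{xy}$ and $\bar g(x)=\sum_{u,y}\nu_x(u)p^u_{xy}g(x,u,y)$. Let the average gain $\gamma$ and the bias $b$ solve $\gamma+b=\bar g+Pb$ with $\min b=0$ (see [14]). Put $H=1+\max b$ and
$$a(x,u)=\sum_yp^u_{xy}\big(g(x,u,y)+b(y)\big)-b(x)-\gamma.$$
Then $|a|\le CH$ and $\sum_u\nu_x(u)a(x,u)=0$. The usual telescoping argument gives
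$$|v_N(\pi,p)-N\gamma-S_N|\le H,\qquad S_N=\sum_{|h|<N}D_h,\qquad D_h=p^\pi(h)\,a(x_h,\pi(h)).\tag{7}$$
For a random law, the $D_h$ are martingale differences when histories are listed in order of length. Define
$$K(x,y)=\sum_u\nu_x(u)(p^u_{xy})^2,\qquad d_x=1-\sum_yK(x,y),\qquad d=\min_xd_x>0,$$
and $\Phi=H+(H/d)^{1/2}$. Since $1-\sum_y(p^u_{xy})^2\ge1-\max_yp^u_{xy}$, we have:
$$\text{each row }p^u_{x\cdot}\text{ has at least }m-1\text{ entries that are at most }Cd_x.\tag{8}$$

**Lemma 1.** *For every initial state, every $N$ and every $r\ge2$, we have $\|S_N\|_r\le C\Phi$. Moreover, $\Phi\le CW^{-\eta}$.*

*Proof.* Let $Q=\sum_hD_h^2$, summed over all histories. Let $G(x)=\sum_{t\ge0}K^t(x_0,x)$, where $x_0$ is the initial state. The controls along a history are independent, so
$$\mathrm EQ=\sum_xG(x)\sum_u\nu_x(u)a(x,u)^2\le\sum_xG(x)\big(C+2\Gamma(x)\big),$$
where $\Gamma(x)=\sum_yP(x,y)(b(y)-b(x))^2$. We have $|b-Pb|=|\bar g-\gamma|\le C$, and the non-negative matrix $P-K$ has row sums $d_x$. Hence
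$$\Gamma(x)=\big(Pb^2-b^2+2b(b-Pb)\big)(x)\le(Kb^2-b^2)(x)+d_xH^2+CH.$$
By telescoping, $\sum_xG(x)(Kb^2-b^2)(x)=-b(x_0)^2$ and $\sum_xG(x)d_x=1$. In particular $\sum_xG(x)\le1/d$. Thus $\mathrm EQ\le C(H^2+H/d)\le C\Phi^2$.

Higher moments follow by the classical argument of Khas'minskii. Let $Q_t=\sum_{|h|=t}D_h^2$, and condition on the controls at histories of length at most $t$. We have $Q_t\le CH^2$ and $\sum_{|h|=t+1}p^\pi(h)^2\le1$. So the conditional expectation of $\sum_{j\ge t}Q_j$ is at most $C\Phi^2$. Repeated conditioning gives, for each integer $j\ge1$,
$$\mathrm EQ^j\le j!\sum_{t_1\le\dots\le t_j}\mathrm E\,Q_{t_1}\cdots Q_{t_j}\le j!\,(C\Phi^2)^j.$$
The first claim now follows from (6).

For the second claim, choose distinct states $x^+$ and $x^-$ at which $b$ is maximal and minimal. Evaluating $|b-P^jb|\le C$ at these states gives
$$P^j(x^+,x^-)\le C/H,\qquad P^j(x^-,x^+)\le C/H\qquad(j=1,2).\tag{9}$$
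Consider the paths between $x^+$ and $x^-$, in either direction, that are direct or pass through one other state. There are $2(m-1)$ of them, and no two share a directed edge. For each path and each control $u$, the product of the entries of $p^u$ along the path is at most $C/H$. This remains true when entries below $1/H$ are raised to $1/H$. We have found $1/\eta$ disjoint groups of entries, so
$$\prod\max(p^u_{xy},1/H)\le CH^{-1/\eta}.$$
Applying (8) at a state with $d_x=d$ gives
$$\prod\min(1,Hp^u_{xy})\le C\min(1,dH)^{1/(2\eta)}.$$
The two left-hand sides multiply to $W$. Hence $W^\eta\le C/\max\{H,(H/d)^{1/2}\}$. ∎

## 4 Comparability Above the Threshold

By (4), the bound of Lemma 1 is integrable against all priors at once when $\kappa>1/2$. A large enough initial lead of one law over another is then likely to last.

**Theorem 1.** *If the system is non-degenerate and $\kappa>1/2$, then*
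$$0<\liminf_{N\to\infty}c_N\le\limsup_{N\to\infty}c_N<1.$$

*Proof.* Let $\gamma^-(p)$ and $\gamma^+(p)$ be the least and the greatest average gain of a stationary feedback. Both are continuous. Let $\varphi$ be continuous with $\gamma^-\le\varphi\le\gamma^+$. We first construct laws $\pi_n$ with $v_n(\pi_n,p)/n\to\varphi(p)$ for every $p$.

During the first $\lfloor\sqrt n\rfloor$ steps, cycle through the controls at successive visits to each state. Let $\hat p$ be the resulting posterior mean under some fixed prior, and write $\varphi(\hat p)=\alpha\gamma^+(\hat p)+(1-\alpha)\gamma^-(\hat p)$. Apply a best feedback for $\hat p$ during a fraction $\alpha$ of the remaining time, and a worst one afterwards. As $p$ is positive, $\hat p\to p$ in probability. For fixed $p$, a feedback earns its average gain per step up to a bounded total error. This proves the convergence.

Now let $\psi$ be continuous with $|\psi|\le\gamma^+-\gamma^-$. Taking $\varphi=(\gamma^++\gamma^-\pm\psi)/2$ gives laws $\pi_n$ and $\rho_n$. By (4) and dominated convergence,
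$$\frac{V_n(\pi_n,\theta)-V_n(\rho_n,\theta)}n\to\int\psi f_\theta\,dp\quad\text{uniformly on }T.\tag{10}$$

Condition on the event that the random laws $\pi,\rho$ agree with $\pi_n,\rho_n$ on all histories of length less than $n$. Its probability is positive and does not depend on $N\ge n$. The quantity $v_N(\pi,p)-v_n(\pi_n,p)-(N-n)\gamma$ is a convex combination over the histories of length $n$. By (7) and Lemma 1, each of its terms has $L^2$ norm at most $CW^{-\eta}$. The same holds for $\rho$. By (5), conditionally,
$$\mathrm E\sup_T|\Delta_N-\Delta_n|\le C\int W^{s\varepsilon-\eta-1}dp=:M<\infty,$$
where $M$ depends on neither $n$ nor $N$. So $\sup_T|\Delta_N-\Delta_n|\le2M$ with conditional probability at least $1/2$.

Take first $\psi=\gamma^+-\gamma^-$. It is positive on a non-empty open set, so the limit in (10) has a positive minimum on $T$. Fix $n$ so large that $\Delta_n>2M$ on $T$. This proves $\liminf c_N>0$.

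Next take distinct $\theta,\theta'\in T$. Their densities are not proportional on that open set. So there is an admissible $\psi$, compactly supported there, with $\int\psi f_\theta>0>\int\psi f_{\theta'}$. Fix $n$ with $\Delta_n(\theta)>2M$ and $\Delta_n(\theta')<-2M$. This proves $\limsup c_N<1$. ∎

## 5 Reduction to a Random Dirichlet Polynomial

From now on the system is loop-sensitive. Let $h_t$ be the history that has stayed in $o$ for $t$ steps. We call these histories the *spine*. Define
$$q_u=1-p^u_{oo},\qquad q=\sum_u\nu_o(u)q_u,\qquad\xi(u)=g(o,u,o)-\sum_{u'}\nu_o(u')g(o,u',o).$$
For a finite set $I$ of times, let
$$R^\pi_I=\sum_{t\in I}\big(D_{h_t}-(1-q)^t\xi(\pi(h_t))\big).$$
Let $Z^\pi_N$ be the part of $S_N$ that comes from histories off the spine. For independent random laws $\pi,\rho$, put
$$\zeta_t=\xi(\pi(h_{t-1}))-\xi(\rho(h_{t-1})),\qquad F_N(\sigma)=\sum_{t=1}^N\zeta_t\,t^{-\sigma}.$$
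The $\zeta_t$ are i.i.d., bounded and symmetric, with variance $\beta^2>0$. Finally, let $\sigma(\theta)=s\sum_u(1-\theta^u_{oo})$, which lies in $[\kappa,sk]$.

**Lemma 2.** *There is a function $\lambda$ on $T$ with $1/C\le\lambda\le C$ such that, whenever $\int Hf_\theta\,dp<\infty$,*
$$\Delta_N(\theta)=\lambda(\theta)F_N(\sigma(\theta))+\int\big(R^\pi_{[0,N)}-R^\rho_{[0,N)}+Z^\pi_N-Z^\rho_N+O(H)\big)f_\theta\,dp.\tag{11}$$
*Moreover, for $I\subseteq[n,\infty)$,*
$$\|R^\pi_I\|_r\le CHe^{-qn/(2r)},\qquad\|Z^\pi_N\|_r\le Cq^{1/2}\Phi.\tag{12}$$

*Proof.* Under $f_\theta$, the $q_u$ are independent $\mathrm{Beta}(\alpha_u,s-\alpha_u)$ variables, with $\alpha_u=s(1-\theta^u_{oo})\in[s\varepsilon,s-s\varepsilon]$. For small $q$, their joint density is a constant times $\prod_uq_u^{\alpha_u-1}(1+O(q))$. By scaling, the density of $q$ near zero is a constant times $q^{\sigma(\theta)-1}(1+O(q))$. This constant is positive and continuous in $\theta$. The asymptotics of the Beta function now give
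$$\int(1-q)^tf_\theta\,dp=\lambda(\theta)(t+1)^{-\sigma(\theta)}+O\big((t+1)^{-1-\kappa}\big).$$
The errors are summable and $H\ge1$, so (11) follows from (7).

Write $u_t=\pi(h_t)$. The terms of $R^\pi_I$ are the martingale differences
$$e_t=p^\pi(h_t)\big(a(o,u_t)-\xi(u_t)\big)+\big(p^\pi(h_t)-(1-q)^t\big)\xi(u_t).$$
The function $a(o,\cdot)-\xi$ is obtained by centring
$$\sum_{y\ne o}p^u_{oy}\big(g(o,u,y)-g(o,u,o)+b(y)-b(o)\big)$$
under $\nu_o$, so it is bounded by $CqH$. Also $\|p^\pi(h_t)\|_r\le(\mathrm E\,p^\pi(h_t))^{1/r}=(1-q)^{t/r}$. Next,
$$p^\pi(h_t)-(1-q)^t=\sum_{i<t}p^\pi(h_i)(q-q_{u_i})(1-q)^{t-1-i}$$
is a sum of martingale differences, each of norm at most $Cqe^{-qt/r}$. By (6), $\|e_t\|_r\le CHq\sqrt{t+1}\,e^{-qt/r}$. Since $\sum_{t\ge0}q^2(t+1)e^{-qt/r}\le C$, another use of (6) gives the first bound in (12).

For the second bound, condition on the spine controls. Then $Z^\pi_N=\sum_hp^\pi(h)S^{(h)}$, where $h$ runs over the histories that have just left the spine. The $S^{(h)}$ are independent centred sums of the form (7), started in $x_h$. The weights $p^\pi(h)$ add up to at most one and are each at most $Cq$. So their squares add up to at most $Cq$. Now apply (6) and Lemma 1. ∎

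To analyse $F_N$ we use three known results. For a standard Brownian motion $B$, write $Y_L(z)=\int_0^Le^{-zy}\,dB(y)$.

- *Persistence.* The process $\sqrt{2z}\,Y_\infty(z)$ is stationary in $\log z$, with correlation $\operatorname{sech}(t/2)$. As $z_2/z_1\to\infty$,
$$\Pr\big(Y_\infty>0\text{ on }[z_1,z_2]\big)=(z_2/z_1)^{-3/16+o(1)}.\tag{13}$$
The exponent exists by [7]. For its value, see [13] and [8, Sect. 3.1].
- *Strong approximation* [11]. The walk $w_t=\zeta_1+\dots+\zeta_t$ can be coupled with $B$ so that $\Pr(\max_{t\le n}|w_t-\beta B(t)|>C\log n+y)\le Ce^{-y/C}$ for all $n$ and $y>0$. By a union bound, $\Xi=\sup_{t\ge1}|w_{\lfloor t\rfloor}-\beta B(t)|/\log(t+1)$ has finite moments of all orders.
- *Slepian's lemma* [16]. The probability that a centred Gaussian process stays positive does not decrease when its correlations increase.

**Lemma 3.** *Let $J=[\sigma_0,\sigma_1]$ with $0<\sigma_0\le1/2<\sigma_1$. Let $\omega=3/8$ if $\sigma_0<1/2$, and $\omega=3/16$ if $\sigma_0=1/2$. Fix $0<\delta<1/4$, and put $\Lambda=\log N$ and $n=\lceil\Lambda^\delta\rceil$. Then*
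$$\Pr(F_N-F_n\ge-1\text{ on }J)\ge\Lambda^{-\omega+o(1)},\tag{14}$$
$$\Pr(F_N\ge-\Lambda^\delta\text{ on }J)\le\Lambda^{-\omega(1-3\delta)+o(1)}.\tag{15}$$

*Proof.* Write $z=\sigma-1/2$ and $z_i=\sigma_i-1/2$. For $1\le j\le N$, integrate by parts against $w_{\lfloor t\rfloor}-\beta B(t)$ and substitute $t=je^y$. Uniformly on $J$, this gives
$$F_N(\sigma)-F_j(\sigma)=\beta j^{-z}\,Y_{\log(N/j)}(z)+O\big(\Xi\,j^{-\sigma_0}\log(j+1)\big),\tag{16}$$
where $Y$ is built from the time-changed Brownian motion.

For (14), take $j=n$ and $L=\log(N/n)\sim\Lambda$. The error in (16) exceeds one with probability $O(1/\Lambda)$. So it suffices to bound $\Pr(Y_L>0\text{ on }[z_0,z_1])$ from below. The correlations are positive. By Slepian's lemma we may therefore multiply the probabilities for $[-1/L,1/L]$, for $[1/L,z_1]$ and, if $z_0<0$, for $[z_0,-1/L]$.

By scaling, the first probability is a positive constant. For $z,z'>0$, the correlation of $Y_L$ is that of $Y_\infty$ multiplied by
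$$\frac{1-e^{-(z+z')L}}{\sqrt{(1-e^{-2zL})(1-e^{-2z'L})}}.$$
This factor is at least one, since $\log(1-e^{-y})$ is concave. By (13), the second probability is at least $L^{-3/16+o(1)}$. The same bound holds for the third, because time reversal shows that the process $e^{-zL}Y_L(-z)$ has the law of $Y_L(z)$. This proves (14).

For (15), take $j=1$. Up to an event of probability $O(1/\Lambda)$, the event in (15) implies $Y_\Lambda\ge-C\Lambda^\delta$ on $[z_0,z_1]$. Let $I=[\Lambda^{\delta-1},\Lambda^{-2\delta}]$. Construct independent copies $Y^+,Y^-$ of $Y_\infty$ from Brownian motions that agree on $[0,\Lambda/2]$ with $B(y)$ and $B(\Lambda)-B(\Lambda-y)$, respectively. The differences
$$Y_\Lambda(z)-Y^+(z),\qquad e^{-z\Lambda}Y_\Lambda(-z)-Y^-(z)$$
consist of stochastic integrals of $e^{-zy}$ over $y\ge\Lambda/2$. On $I$, they and their derivatives have $L^2$ norm at most $C\Lambda^2\exp(-\Lambda^\delta/2)$. So they are bounded by one on $I$, except with probability $O(1/\Lambda)$. Outside these exceptional events, the event in (15) forces $Y^+\ge-C\Lambda^\delta$ on $I$, and likewise for $Y^-$ if $z_0<0$.

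Adding a drift $C'\Lambda^{-\delta}$ to the Brownian motion during $[0,\Lambda^{2\delta}]$ raises $Y_\infty$ by at least $C'\Lambda^\delta/e$ on $I$. The Cameron–Martin density of this shift has moments that do not depend on $N$. By Hölder's inequality, for every $r$,
$$\Pr(Y_\infty\ge-C\Lambda^\delta\text{ on }I)\le C\Pr(Y_\infty>0\text{ on }I)^{1-1/r}.$$
Now (13) and the independence of $Y^+$ and $Y^-$ give (15). ∎

## 6 Comparability at and Below the Threshold

In this section $\kappa\le1/2$. We put $\omega=3/16$ if $\kappa=1/2$, and $\omega=3/8$ otherwise. We assume
$$s>m\eta=\frac m{2k(m-1)}.\tag{17}$$
This holds for every $s>1/2$. It says precisely that some admissible $\varepsilon$ lies above the threshold.

**Theorem 2 (Loss of Comparability).** *If the system is loop-sensitive, (17) holds and $\kappa\le1/2$, then*
$$c_N\le(\log N)^{-\omega+o(1)}.$$

*Proof.* We choose a curve of priors along which only the spine matters. Fix $\tau\in(0,1)$ with $\eta+\tau<s/m$, and let $J=\{\sigma\ge\kappa:|\sigma-1/2|\le\tau/4\}$. For $\sigma\in J$, define $\theta_\sigma$ by
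$$\theta^u_{oy}=2\sigma\eta/s\quad(y\ne o),\qquad\theta^u_{xy}=1/m\quad(x\ne o).$$
Since $\varepsilon\le2\sigma\eta/s<1/m$, the remaining entries $\theta^u_{oo}$ exceed $1/m$. Thus $\theta_\sigma\in T$, and $\sigma(\theta_\sigma)=\sigma$. Write $W=W_0W_1$, where $W_0$ is the product of the entries $p^u_{oy}$ with $y\ne o$. Then
$$f_{\theta_\sigma}\le CW_0^{\eta(1-\tau/2)-1}\,W_1^{s/m-1}\qquad(\sigma\in J).\tag{18}$$

By (12), the bracket in (11) has $L^r$ norm at most $C\Psi$, where $\Psi=H+(qH/d)^{1/2}$. Lemma 1 gives $\Psi\le CW^{-\eta}$.

We also have $\Psi\le C/W_1$. Indeed, one of $x^\pm$ differs from $o$, so (9) gives $H\le C/W_1$. Further, $d_x\ge W_1$ for $x\ne o$, and $d_o\ge\sum_u\nu_o(u)p^u_{oo}q_u\ge qW_1$. Hence $q/d\le1/W_1$.

A weighted geometric mean of the two bounds gives
$$\Psi\le CW_0^{-\eta(1-\tau)}\,W_1^{-\eta-\tau},$$
which is integrable against the right-hand side of (18). By (5), for every $r$,
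$$\Big\|\sup_{\sigma\in J}\big|\Delta_N(\theta_\sigma)-\lambda(\theta_\sigma)F_N(\sigma)\big|\Big\|_r\le C.\tag{19}$$
So, except with probability $O(1/\Lambda)$, preference of $\pi$ to $\rho$ implies $F_N\ge-\Lambda^\delta$ on $J$. By (15) and symmetry, $c_N\le\Lambda^{-\omega(1-3\delta)+o(1)}$ for every small $\delta>0$. ∎

The loss of comparability does not come from ties. The priors disagree in every possible way.

**Corollary 1.** *Under the conditions of Theorem 2, draw a fixed number $\ell$ of independent random laws. With probability tending to one, each of their $\ell!$ strict rankings is the ranking by $V_N(\cdot,\theta)$ for some $\theta\in T$.*

*Proof.* Fix an integer $n$, and put $z_j=\Lambda^{-j/(n+1)}$ for $1\le j\le n$. For the laws $\pi_1,\dots,\pi_\ell$, consider
$$\sqrt{2z_j}\,\sum_{t=1}^N\xi(\pi_i(h_{t-1}))\,t^{-1/2-z_j}.$$
We have $\sum_{t\le N}t^{-1-z_j-z_{j'}}\sim1/(z_j+z_{j'})$, and the individual terms tend to zero uniformly. By Lindeberg's theorem, these $\ell n$ variables converge jointly to i.i.d. non-degenerate normal variables. By (19), the rankings under the $n$ priors $\theta_{1/2+z_j}$ are asymptotically independent and uniform. The probability that some ranking is missed therefore has upper limit at most $\ell!\,(1-1/\ell!)^n$. Let $n\to\infty$. ∎

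We now show that the exponents cannot be increased. Fix a control $u^*$, and let
$$g(o,u,y)=I_{u=u^*}-\nu_o(u^*),\qquad g(x,u,y)=0\quad(x\ne o),\tag{20}$$
where $I_{u=u^*}$ is one if $u=u^*$ and zero otherwise.

**Theorem 3.** *For the gains (20), if (17) holds and $1/4<\kappa\le1/2$, then*
$$c_N=(\log N)^{-\omega+o(1)}.$$

*Proof.* The upper bound is Theorem 2. Here $\bar g=0$, so $b=0$ and $H=1$. Also $a(o,\cdot)=\xi$, $a(x,\cdot)=0$ for $x\ne o$, and $\zeta_t\in\{-1,0,1\}$. We first make the contribution of the spine bounded from below on $T$. Then we outweigh this bound off the spine.

*Step 1: the spine.* Take $J=[\kappa,sk]$, noting that $sk>1/2$ by (17). Let $\delta$ and $n$ be as in Lemma 3. Let $A$ be the intersection of the independent events
$$\{w_t\ge0\text{ for all }t\le n\},\qquad\{F_N-F_n\ge-1\text{ on }J\}.$$
On the first event, summation by parts gives $F_n\ge0$ on $J$. So on $A$ we have $F_N\ge-1$ throughout $J$.

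By reflection, for integers $y\ge0$,
$$\Pr\big(\min_{t\le j}w_t\ge-y\big)=\Pr(-y\le w_j\le y+1).$$
By the local limit theorem, this lies between $j^{-1/2}/C$ and $C(1+y)j^{-1/2}$. Together with (14), we obtain
$$\Pr(A)\ge\Lambda^{-\omega-\delta/2+o(1)}.\tag{21}$$

We must check that conditioning on this rare event keeps the error terms bounded. Let $\mathcal F_t$ be generated by the controls of both laws at $h_0,\dots,h_{t-1}$. For large $N$ and all $t\ge1$,
$$\Pr(A\mid\mathcal F_t)\le Ct^{1/\delta}\Pr(A).\tag{22}$$
For $t\le n/2$, the reflection estimates give this with the factor $C(1+t)$. For $t>n/2$, it follows from $\Pr(A)\ge1/\Lambda\ge(2t)^{-1/\delta}$.

For $j\ge0$, let $I_j=\{t<N:2^j\le t+1<2^{j+1}\}$ and
$$L_j=\int\big(|R^\pi_{I_j}|+|R^\rho_{I_j}|\big)W^{s\varepsilon-1}dp.$$
By (12), $\|R^\pi_{I_j}\|_r\le C(2^jq)^{-s\varepsilon/2}$. Since $q\ge W$, this gives $\|L_j\|_r\le C2^{-js\varepsilon/2}$. As $L_j$ is $\mathcal F_{2^{j+1}}$-measurable, (22) yields
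$$\mathrm E(L_j\mid A)\le\mathrm E(L_j^r\mid A)^{1/r}\le C\,2^{j/(\delta r)-js\varepsilon/2}.$$
For large fixed $r$, these bounds are summable. By Markov's inequality and (11), there are a constant $M$ and an event $A'\subseteq A$ with the following properties. The event is determined by the spine controls, has probability at least $\Pr(A)/2$, and implies
$$\Delta_N(\theta)\ge-M+\int(Z^\pi_N-Z^\rho_N)f_\theta\,dp\quad\text{for all }\theta\in T.\tag{23}$$

*Step 2: a better variance bound.* Let $G(y)=\sum_tK^t(o,y)$. The function $a$ vanishes outside $o$, and $K$ is substochastic. So from any initial state $x$,
$$\mathrm ES_N^2\le C\sum_tK^t(x,o)\le CG(o).$$
From $\sum_yG(y)d_y=1$ and $G(y)\ge G(o)K(o,y)$, we get $G(o)\le1/(d_o+K(o,y)d_y)$ for each $y\ne o$.

If all $q_u\le1/2$, then $d_o\ge\sum_u\nu_o(u)\,2q_u(1-q_u)\ge q$, so $qG(o)\le1$. Otherwise $K(o,y)\ge1/C$ for some $y\ne o$, so $qG(o)\le C(d_od_y)^{-1/2}$. By (8), $W\le C(d_od_y)^{1/(2\eta)}$. In both cases,
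$$qG(o)\le CW^{-\eta}.\tag{24}$$

*Step 3: off the spine.* Fix spine controls in $A'$ and an integer $\ell\ge3$, and let $N\ge\ell$. Require that $\pi(h)=u^*$ and $\rho(h)\ne u^*$ at all off-spine histories with $|h|<\ell$. This has a positive probability that depends on neither $N$ nor the spine controls.

All terms of $Z^\pi_N-Z^\rho_N$ with $|h|<\ell$ are then non-negative. For each $2\le t<\ell$, the histories of length $t$ with $x_1\ne o$ and $x_t=o$ have total probability at least $W^2$. So these terms contribute at least $(\ell-2)/C$ to the integral in (23), uniformly on $T$.

Group the remaining terms by the minimal off-spine histories of length at least $\ell$. The probabilities of these histories are determined by the conditioning. They add up to at most one and are each at most $Cq$. By independence and (24), the remaining terms together have conditional $L^2$ norm at most $CW^{-\eta/2}$.

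Now $\kappa>1/4$ means that $s\varepsilon>\eta/2$. By (5), with conditional probability at least $1/2$, the remaining terms change the integral in (23) by at most $M'$ throughout $T$. Here $M'$ depends on neither $\ell$ nor $N$. Fix $\ell$ with $(\ell-2)/C>M+M'$. Then $\pi$ is preferred to $\rho$.

Thus $c_N$ is at least a positive constant times $\Pr(A)$. Since $\delta$ in (21) is arbitrarily small, the proof is complete. ∎

For example, take two states, two controls and $s=1$. Let the two controls earn $+1/2$ and $-1/2$ in the initial state, and nothing in the other state. The proportion of comparable pairs of laws then behaves as follows.

| Prior lower probability | Proportion of comparable pairs as $N\to\infty$ |
|---|---|
| $1/4<\varepsilon<1/2$ | bounded away from $0$ and $1$ |
| $\varepsilon=1/4$ | $(\log N)^{-3/16+o(1)}$ |
| $1/8<\varepsilon<1/4$ | $(\log N)^{-3/8+o(1)}$ |
| $0<\varepsilon\le1/8$ | at most $(\log N)^{-3/8+o(1)}$ |

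## 7 Discussion and Conclusions

Any $\varepsilon>0$ suffices for the principle of optimality of [17]. Keeping a positive share of comparable pairs takes more. For loop-sensitive systems satisfying (17), it is necessary and sufficient that
$$\varepsilon>\frac1{2sk(m-1)}.$$
This threshold depends on neither the values of the gains nor the sampling weights $\nu$. Lowering $s$ speeds up learning, but raises the value of $\varepsilon$ that is needed.

Some lower bound on $s$ is required in Theorem 2. Take the gains (20) with $m=k=2$, $s=0.4$ and $\varepsilon=0.45$. Then $\kappa=0.36$, and $\sigma(\theta)\in[0.36,0.44]$ on $T$. By (12) and (24), the integral in (11) is bounded in probability, uniformly on $T$. By (16) and time reversal, $N^{\sigma-1/2}F_N(\sigma)$ converges in law, as a process on this interval, to $\beta Y_\infty(1/2-\sigma)$. Hence $\liminf c_N>0$. The mechanism of Theorem 2 needs priors whose exponent $\sigma(\theta)$ approaches $1/2$.

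Our results concern typical pairs of laws, and do not count the optimal laws. We have not determined the exact rate for $\kappa\le1/4$, nor the behaviour at or below the threshold for systems that are not loop-sensitive.
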